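\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Tests without Whitening:\\ Three Copies Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Vershynin showed that the standard gaussian distribution in $\R^n$ can be recognized from the norm of one sample point and the dot product of two. Their test presupposes both the covariance and the dimension. We ask how many independent copies of a random vector are needed to recognize a gaussian from inner products when neither is known.

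The answer is three. A random vector in a separable Hilbert space is a centered gaussian if and only if the Gram matrix of three independent copies has an orthogonally invariant law. No moments are assumed. Two copies do not suffice in any dimension $n\ge2$. We also show that the original test holds for a covariance matrix exactly when that matrix is scalar or has rank one, and that the dot product alone does not characterize the standard gaussian when $n\geq 2$. The last result answers a question of Tan and Vershynin.
\end{abstract}

\section{Introduction}

\subsection{Gaussian tests based on inner products}

Non-Gaussian Component Analysis \cite{BKSSM} requires a way of telling that a high-dimensional distribution is not gaussian. The Reweighted PCA algorithm of Tan and Vershynin rests on the following criterion. Here and below, $X'$ is an independent copy of $X$, and $g$ is a standard gaussian vector in $\R^n$.

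\begin{theorem}[First gaussian test \cite{TV}]\label{thm:TV}
If a random vector $X$ in $\R^n$ satisfies $\|X\|\eqd\|g\|$ and $\ip{X,X'}\eqd\ip{g,g'}$, then $X\eqd g$.
\end{theorem}

The two statistics in this test do not refer to coordinates, but the theorem uses two pieces of side information. The target has been whitened, and $X$ is known to lie in a space of the same dimension as the target. Neither is available in general. Data may be accessible only through a kernel, and a gaussian vector of infinite rank in a Hilbert space cannot be whitened at all.

There is a property of inner products that all centered gaussians share, whatever their covariance and dimension.

\begin{definition}[Invariant Gram matrices]
Let $X$ be a random vector in a real separable Hilbert space $H$, with independent copies $X_1,X_2,\dots$. Write
\[
G_k(X):=\big(\ip{X_i,X_j}\big)_{i,j\le k}.
\]
We call $X$ \emph{$k$-invariant} if $O\,G_k(X)\,O^T\eqd G_k(X)$ for every $O\in O(k)$.
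\end{definition}

The matrix $OG_k(X)O^T$ is the Gram matrix of the vectors $\sum_jO_{ij}X_j$, so a centered gaussian is $k$-invariant for every $k$. Our question is the following. \emph{What is the least $k$ for which the law of $G_k(X)$ reveals that $X$ is gaussian?}

\subsection{Previous work on gaussian characterizations}

Theorem \ref{thm:TV} comes from the fact that rotationally invariant laws minimize $\E\ip{X,X'}^r$ among laws with a given radial distribution \cite{Tan}. An anisotropic gaussian is not such a minimizer, and neither is a standard gaussian on a proper subspace. That argument therefore does not apply to them.

The classical theorems of Maxwell, P\'olya, Kac and Bernstein (see \cite{Bryc}) assume a symmetry of the vectors themselves. Their analogues for random matrices and tensors (see \cite{Bonnin}) assume independent entries, which a Gram matrix does not have. Characterizations of the Wishart law, such as \cite{OR}, identify the law of a matrix and leave open which vectors produce it.

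If all $k$ are allowed, the laws of $G_k(X)$ determine any distribution up to isometry, by Gromov's reconstruction theorem \cite{Gromov}. Infinite invariant matrices have also been classified \cite{Kallenberg,OV}. Known tools give a finite bound as well. Put $X^*=(X+X')/\sqrt2$. The squared kernel distance \cite{MMD} between the laws of $X$ and $X^*$, for the kernel $e^{-\|x-y\|^2}$, is the expectation of a function of $G_4(X)$. It vanishes if $X$ is $4$-invariant, and then P\'olya's theorem shows that $X$ is gaussian. This argument needs two independent copies of $X^*$, and so it stops at $k=4$. We are not aware of earlier work on $k=2$ or $k=3$ without whitening.

Work on the distance between two sample points has considered point configurations \cite{BK}, gaussian mixtures \cite{BKW}, and classes of metric measure spaces such as manifolds \cite{MN}. In our setting the competing distribution is arbitrary.

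\subsection{Our tools in other contexts}

The matrix $Q$ in Section \ref{sec:three} is a directional form of the kernel Stein discrepancy \cite{CSG,LLJ}. We prove that it is positive by the tensorization identity of \cite{Tan,TV}. In Section \ref{sec:two} we apply Hardy's uncertainty principle after restricting a mixture to an arbitrary event. Zheng and Zhou \cite{ZZ} used this device to prove Newman's conjecture on exchangeable sequences with a gaussian pair. In Section \ref{sec:scalar} we multiply a perturbation by a non-invertible derivative, as in Tougeron's implicit function theorem \cite{Tougeron}.

\section{Main results}

Our main result is a gaussian test that needs no side information. Degenerate gaussians count as gaussian throughout, and $g_\Sigma$ denotes a centered gaussian vector with covariance $\Sigma$.

\begin{theorem}[Gram test]\label{thm:main}
A random vector in a real separable Hilbert space is $3$-invariant if and only if it is a centered gaussian.
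\end{theorem}

\begin{corollary}[Reconstruction from three copies]\label{cor:recon}
Suppose $G_3(X)\eqd G_3(g_\Sigma)$, where the two vectors may lie in different spaces. Then $X$ is a centered gaussian whose covariance has the same nonzero eigenvalues as $\Sigma$, with the same multiplicities.
\end{corollary}

The proof uses the test matrix of Reweighted PCA. After rescaling the parameter of \cite{TV} by a factor of two, this is
\begin{equation}\label{eq:Phi}
\Phi_\alpha:=\frac{1}{Z(\alpha)}\,\E\, e^{-\alpha\|X\|^2/2}\,XX^T,
\qquad Z(\alpha):=\E\, e^{-\alpha\|X\|^2/2}.
\end{equation}
For a nondegenerate gaussian, $\Phi_\alpha$ is the resolvent $(\Sigma^{-1}+\alpha I)^{-1}$. We show that invariance forces the resolvent identity to hold under the trace. Loewner's theorem then produces a spectral measure, and the third copy shows that this measure is discrete. Finally, we let $\alpha$ decrease to the first singularity of $Z$, and use the blow-up of $\Phi_\alpha$ to find an independent gaussian coordinate.

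Three copies cannot be replaced by two. For real $d\ge1$, let $W_2(d)$ be the Wishart law on $2\times2$ matrices, given by $\E e^{-\tr(AG)/2}=\det(I+A)^{-d/2}$ for $A\succeq0$. It is orthogonally invariant.

\begin{theorem}[Two copies are not enough]\label{thm:fail}\leavevmode
\begin{enumerate}
\item[a)] For every real $d\ge1$ there is a random vector $X$ in $\R^{\lceil d\rceil}$ such that $G_2(X)$ has law $W_2(d)$. In particular, every $\R^n$ with $n\ge2$ carries a non-gaussian $2$-invariant random vector.
\item[b)] Suppose an $n\times n$ covariance matrix $\Sigma$ has a repeated eigenvalue that is not its smallest eigenvalue. Then some non-gaussian $X$ in $\R^n$ satisfies $G_2(X)\eqd G_2(g_\Sigma)$.
\end{enumerate}
\end{theorem}

One case of b) can be checked at once. Let $g_3$ be standard gaussian in $\R^3$, let $\varepsilon$ be an independent random sign, and put
\[
X=\tfrac1{\sqrt2}\big(\varepsilon\|g_3\|,\ g_3\big)\in\R^4 .
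\]
Then $\|X\|=\|g_3\|$. The cosine $U$ of the angle between $g_3$ and $g_3'$ is uniform on $[-1,1]$ and independent of their norms. The cosine of the angle between $X$ and $X'$ is $\varepsilon\varepsilon'(1+U)/2$, which has the same properties. Thus $G_2(X)\eqd G_2(g_3)$, although $X$ is supported on a cone.

Two copies do suffice after whitening, and also after taking differences.

\begin{theorem}[When two copies are enough]\label{thm:two}
Let $X$ be a $2$-invariant random vector in $\R^n$. If $\E XX^T=I_n$, or if the characteristic function of $X$ is nonnegative, then $X$ is a centered gaussian.
\end{theorem}

\begin{corollary}[Distance test]\label{cor:dist}
A random vector $X$ in $\R^n$ is gaussian, with arbitrary mean and covariance, if and only if $X-X'$ is $2$-invariant. Hence the joint law of the six distances between four sample points determines every gaussian, up to isometry, among all distributions on Euclidean spaces of any finite dimension.
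\end{corollary}

We next return to Theorem \ref{thm:TV}, which uses only the laws of the separate entries of $G_2(X)$. We can determine exactly how far it extends.

\begin{theorem}[Range of the first gaussian test]\label{thm:range}
For an $n\times n$ covariance matrix $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[a)] Every $X$ in $\R^n$ with $\|X\|\eqd\|g_\Sigma\|$ and $\ip{X,X'}\eqd\ip{g_\Sigma,g_\Sigma'}$ is gaussian.
\item[b)] The matrix $\Sigma$ is a multiple of $I_n$ or has rank one.
\end{enumerate}
\end{theorem}

The same construction settles the question in \cite[Section 6.1]{TV} of whether the norm condition can be dropped from Theorem \ref{thm:TV}.

\begin{theorem}[The dot product alone]\label{thm:dot}
The condition $\ip{X,X'}\eqd\ip{g,g'}$ forces $X\eqd g$ if and only if $n=1$. For $n\ge2$ and any $m\geq1$, it holds for some non-gaussian $X$ that has the same moments as $g$ up to order $2m+1$. The ratio of the densities of $X$ and $g$ can be made uniformly as close to $1$ as desired.
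\end{theorem}

\subsection{Organization of paper and notation}

Section \ref{sec:three} proves the Gram test. Section \ref{sec:two} treats two copies, and Section \ref{sec:scalar} proves Theorems \ref{thm:range} and \ref{thm:dot}. Two technical lemmas are proved in the appendix.

In a Hilbert space, $xx^T$ is the operator $v\mapsto\ip{x,v}x$. We write $g_d$ for a standard gaussian vector in $\R^d$. For real $d\ge0$, the variable $\chi^2_d$ satisfies $\E e^{-\alpha\chi_d^2/2}=(1+\alpha)^{-d/2}$. For a unit vector $v$, let $P_v$ be the orthogonal projection onto $v^\perp$. We call $v$ a \emph{gaussian direction of precision $b$} if $\ip{X,v}\sim N(0,1/b)$ and $\ip{X,v}$ is independent of $P_vX$.

\section{Proof of the Gram test}\label{sec:three}

Let $J$ be the interior of $\{\alpha\in\R: Z(\alpha)<\infty\}$. It is an interval containing $(0,\infty)$. On $J$, the operator $\Phi_\alpha$ is positive semidefinite, of trace class, and real analytic in $\alpha$. We set
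\[
\psi(\alpha):=\tr\Phi_\alpha=-2(\log Z)'(\alpha).
\]

We begin with two elementary facts. If $X$ is $k$-invariant and $A$ is a symmetric matrix with eigenvalues $\alpha_1,\dots,\alpha_k$, then diagonalizing $A$ gives
\begin{equation}\label{eq:laplace}
\E e^{-\tr(AG_k(X))/2}=Z(\alpha_1)\cdots Z(\alpha_k).
\end{equation}
Conversely, \eqref{eq:laplace} for all $A\succeq0$ implies $k$-invariance, by uniqueness of Laplace transforms. Next, suppose $v$ is a gaussian direction of precision $b$. Then $G_k(X)$ is the sum of the independent matrices $G_k(\ip{X,v}v)$ and $G_k(P_vX)$. Dividing Laplace transforms shows that if $X$ is $k$-invariant, then
\begin{equation}\label{eq:peel}
P_vX\text{ is $k$-invariant, and }\ \psi_{P_vX}(\alpha)=\psi_X(\alpha)-\frac1{b+\alpha}\quad\text{for }\alpha>0.
\end{equation}

\begin{lemma}[Resolvent identities under the trace]\label{lem:trace}
Let $\alpha,\beta,\gamma>0$. If $X$ is $2$-invariant, then
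\begin{equation}\label{eq:tr2}
(\beta-\alpha)\tr(\Phi_\alpha\Phi_\beta)=\psi(\alpha)-\psi(\beta).
\end{equation}
If $X$ is $3$-invariant, then in addition
\begin{equation}\label{eq:tr3}
(\beta-\alpha)\tr(\Phi_\alpha\Phi_\beta\Phi_\gamma)=\tr(\Phi_\alpha\Phi_\gamma)-\tr(\Phi_\beta\Phi_\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Replace $(X_1,X_2)$ by $(X_1\cos t+X_2\sin t,\ -X_1\sin t+X_2\cos t)$ and keep $X_3$ fixed. At $t=0$, the entries $G_{ij}=\ip{X_i,X_j}$ have derivatives
\[
\dot G_{11}=-\dot G_{22}=2G_{12},\quad \dot G_{12}=G_{22}-G_{11},\quad \dot G_{13}=G_{23},\quad \dot G_{23}=-G_{13}.
\]
The weight $w=e^{-(\alpha G_{11}+\beta G_{22}+\gamma G_{33})/2}$ therefore satisfies $\dot w=(\beta-\alpha)G_{12}w$. Under $2$-invariance, $\E\, wG_{12}$ does not depend on $t$. Under $3$-invariance, neither does $\E\, wG_{13}G_{23}$. Both integrands have uniformly bounded derivatives in $t$, so
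\[
\E\, w\big[(\beta-\alpha)G_{12}^2+G_{22}-G_{11}\big]=0,\qquad
\E\, w\big[(\beta-\alpha)G_{12}G_{13}G_{23}+G_{23}^2-G_{13}^2\big]=0,
\]
respectively. Divide by $Z(\alpha)Z(\beta)Z(\gamma)$.
\end{proof}

The kernel $\tr(\Phi_\alpha\Phi_\beta)$ is positive semidefinite, since it is an inner product of Hilbert--Schmidt operators. This allows us to apply the following form of Loewner's theorem \cite{Loewner}; see also \cite[Chapters 7 and 12]{SSV}.

\begin{theorem}[Loewner]\label{thm:loewner}
Let $\psi\colon(0,\infty)\to[0,\infty)$ be continuously differentiable. Suppose the kernel $(\psi(\alpha)-\psi(\beta))/(\beta-\alpha)$, extended continuously to the diagonal, is positive semidefinite. Then there are a unique $c\ge0$ and a unique positive measure $N$ on $[0,\infty)$ such that
\[
\psi(\alpha)=c+\int r_\alpha\,dN\quad\text{for all }\alpha>0,\qquad\text{where } r_\alpha(b):=\frac1{b+\alpha}.
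\]
\end{theorem}

For a $2$-invariant $X$, we call $N$ the \emph{spectral measure} of $X$. It is finite on bounded sets.

\begin{lemma}[Discreteness of the spectral measure]\label{lem:discrete}
Let $X$ be not almost surely zero. Suppose that $X$ is $3$-invariant, or that $X$ is $2$-invariant and $\dim H<\infty$. Then $N=\sum_jd_j\delta_{b_j}$, where $d_j>0$ and $0<b_1<b_2<\cdots$ is a nonempty sequence without finite accumulation points. Moreover, $\sum_j d_j/b_j<\infty$ and $J=(-b_1,\infty)$. For all $\alpha,\beta\in J$,
\begin{gather}
Z(\alpha)=e^{-c\alpha/2}\prod_j\Big(1+\frac{\alpha}{b_j}\Big)^{-d_j/2},\label{eq:Z}\\
\psi(\alpha)=c+\sum_j\frac{d_j}{b_j+\alpha},\qquad
\tr(\Phi_\alpha\Phi_\beta)=\sum_j\frac{d_j}{(b_j+\alpha)(b_j+\beta)}.\label{eq:spec}
\end{gather}
\end{lemma}

\begin{proof}
We have $r_\alpha-r_\beta=(\beta-\alpha)r_\alpha r_\beta$. Lemma \ref{lem:trace} and continuity thus give, for all $\alpha,\beta,\gamma>0$,
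\begin{equation}\label{eq:moments}
\tr(\Phi_\alpha\Phi_\beta)=\int r_\alpha r_\beta\,dN,\qquad
\tr(\Phi_\alpha\Phi_\beta\Phi_\gamma)=\int r_\alpha r_\beta r_\gamma\,dN,
\end{equation}
where the second identity requires $3$-invariance. Since $\Phi_1\ne0$, we have $N\ne0$.

Let $\mathcal F$ be the linear span of $\{r_\alpha:\alpha>0\}$. The ratios $r_\alpha/r_1=1+(1-\alpha)r_\alpha$ have the same closed span in $C[0,\infty]$ as the functions $1$ and $r_\alpha$. This closed span is an algebra that separates points, so it is all of $C[0,\infty]$. Hence every compactly supported continuous $f$ admits $f_m\in\mathcal F$ with $|f_m-f|\le r_1/m$. As $r_1$ is bounded and $N$-integrable, $f_m\to f$ in both $L^2(N)$ and $L^3(N)$.

If $\dim H<\infty$, the first identity in \eqref{eq:moments} shows that $\mathcal F$ has finite-dimensional image in $L^2(N)$. That image is dense, so $N$ has finite support.

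Suppose instead that $X$ is $3$-invariant. To $f=\sum_ic_ir_{\alpha_i}\in\mathcal F$ associate the self-adjoint operator $T=\sum_ic_i\Phi_{\alpha_i}$. By \eqref{eq:moments},
\[
\int f^3\,dN=\tr T^3\le(\tr T^2)^{3/2}=\Big(\int f^2\,dN\Big)^{3/2}.
\]
The inequality between the two integrals extends to compactly supported continuous $f$, and then to indicators of compact intervals $I$. Thus $N(I)\le N(I)^{3/2}$, which means that $N(I)=0$ or $N(I)\ge1$. Shrinking $I$ shows that every point in the support of $N$ is an atom of mass at least $1$. A bounded set can contain only finitely many of these.

In both cases there is no atom at $0$, because $\int_0^1\psi=-2\log Z(1)<\infty$. So $b_1>0$, and $\psi(1)<\infty$ gives $\sum_jd_j/b_j<\infty$. Integrating $\psi$ yields \eqref{eq:Z} for $\alpha>0$. Therefore
\begin{equation}\label{eq:chi}
\|X\|^2\eqd c+\sum_jb_j^{-1}\chi^2_{d_j}
\end{equation}
with independent summands. This shows that $J=(-b_1,\infty)$, and that \eqref{eq:Z} and the formula for $\psi$ hold on $J$. The formula for $\tr(\Phi_\alpha\Phi_\beta)$ extends to $J$ by analyticity in each variable.
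\end{proof}

We now know that $X$ is subgaussian, but we have not yet located any direction in $H$. For this we use a second test matrix.

\begin{lemma}[A test matrix for gaussian directions]\label{lem:stein}
Let $X$ be any random vector in $H$, and let $b,s>0$ with $-s\in J$. Define a bounded self-adjoint operator $Q$ by
\begin{equation}\label{eq:Q}
\ip{Qv,v}=\E\Big[\big(s\|v\|^2+\ip{sX_1-bX_2,v}\ip{sX_2-bX_1,v}\big)e^{s\ip{X_1,X_2}}\Big].
\end{equation}
Then $Q\succeq0$, and every unit vector in its kernel is a gaussian direction of precision $b$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:three}.
\end{proof}

\begin{lemma}[Existence of a gaussian direction]\label{lem:direction}
If $X$ is $3$-invariant and not almost surely zero, then it has a gaussian direction of precision $b_1$.
\end{lemma}

\begin{proof}
Define $Q$ with $b=b_1$ and any $s\in(0,b)$. For $\gamma\in J$,
\[
\tr(Q\Phi_\gamma)=Z(\gamma)^{-1}\,\E\, e^{-\gamma\|X_3\|^2/2}\ip{QX_3,X_3}.
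\]
By \eqref{eq:Q}, this is the expectation of an integrable function of $G_3(X)$. We may therefore replace $(X_1,X_2)$ by $\big((X_1+X_2)/\sqrt2,\ (X_1-X_2)/\sqrt2\big)$. With $v=X_3$, the integrand in \eqref{eq:Q} becomes
\[
\Big(sG_{33}+\tfrac12(b-s)^2G_{13}^2-\tfrac12(b+s)^2G_{23}^2\Big)e^{s(G_{11}-G_{22})/2}.
\]
Consequently,
\[
\frac{\tr(Q\Phi_\gamma)}{Z(s)Z(-s)}=s\psi(\gamma)+\tfrac12(b-s)^2\tr(\Phi_{-s}\Phi_\gamma)-\tfrac12(b+s)^2\tr(\Phi_s\Phi_\gamma).
\]
Insert \eqref{eq:spec} and use the identity
\[
s+\frac{(b-s)^2}{2(b_j-s)}-\frac{(b+s)^2}{2(b_j+s)}=\frac{s(b_j-b)^2}{b_j^2-s^2}.
\]
The term $j=1$ vanishes. For every $\gamma>-b$ we obtain
\begin{equation}\label{eq:bounded}
\frac{\tr(Q\Phi_\gamma)}{sZ(s)Z(-s)}=c+\sum_{j\ge2}\frac{d_j}{b_j+s}\cdot\frac{b_j-b}{b_j+\gamma}\cdot\frac{b_j-b}{b_j-s}\le c+\sum_j\frac{d_j}{b_j}<\infty.
\end{equation}

By \eqref{eq:Q}, the operator $Q\succeq0$ is a positive multiple of the identity plus a trace class operator. If its kernel were trivial, we would have $Q\succeq\delta I$ for some $\delta>0$. Then
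\[
\tr(Q\Phi_\gamma)\ge\delta\psi(\gamma)\ge\frac{\delta d_1}{b+\gamma}\longrightarrow\infty\qquad\text{as }\gamma\downarrow-b,
\]
contradicting \eqref{eq:bounded}. So $Q$ has a nontrivial kernel, and Lemma \ref{lem:stein} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We saw in the introduction that centered gaussians are $3$-invariant. Conversely, let $X^{(0)}=X$ be $3$-invariant. As long as $X^{(m-1)}$ is not almost surely zero, apply Lemma \ref{lem:direction} to it in the space $\{v_1,\dots,v_{m-1}\}^\perp$. This gives a gaussian direction $v_m$, and we put $X^{(m)}=P_{v_m}X^{(m-1)}$. By \eqref{eq:peel}, $X^{(m)}$ is again $3$-invariant. The coefficients $\ip{X,v_m}$ are independent centered gaussians, so we are done if the process stops.

Suppose it does not stop. By \eqref{eq:peel} and the uniqueness in Theorem \ref{thm:loewner}, each step keeps $c$ fixed and removes a unit of mass from the lowest atom of the current spectral measure. Since $N$ is finite on bounded sets, each atom is exhausted after finitely many steps. By \eqref{eq:Z}, $Z_{X^{(m)}}(\alpha)\to e^{-c\alpha/2}$ for $\alpha>0$.

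The vectors $X^{(m)}$ converge almost surely to the projection $Y$ of $X$ onto $\{v_1,v_2,\dots\}^\perp$. Hence $Y$ is $3$-invariant and $\psi_Y\equiv c$. Letting $\beta\to\alpha$ in \eqref{eq:tr2}, applied to $Y$, gives $\tr\Phi_{\alpha}^2=0$. Thus $Y=0$, and $X=\sum_m\ip{X,v_m}v_m$ is a centered gaussian.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:recon}]
The vector $X$ is $3$-invariant, hence a centered gaussian. It has the same function $Z$ as $g_\Sigma$, and so the same spectral measure. For a centered gaussian whose covariance has nonzero eigenvalues $\lambda_i$, this measure is $\sum_i\delta_{1/\lambda_i}$.
\end{proof}

\section{Proofs of the results for two copies}\label{sec:two}

For $d>1$, the law $W_2(d)$ has density proportional to $(\det G)^{(d-3)/2}e^{-\tr G/2}$ on positive definite matrices. Write $G_{12}=\sqrt{G_{11}G_{22}}\cos\varphi$. Then $G_{11}$, $G_{22}$ and $\varphi$ are independent, the first two are $\chi^2_d$, and $\varphi$ has density proportional to $\sin^{d-2}\varphi$ on $[0,\pi]$. To realize $W_2(d)$ as the law of $G_2(X)$, it is thus enough to find a random unit vector whose angle with an independent copy has this density. We then multiply it by an independent radius $(\chi^2_d)^{1/2}$.

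\begin{lemma}[Fractional dimensions on the circle]\label{lem:frac}
For $1<d<2$, there is a symmetric distribution on $S^1$ for which the angle between two independent points has density proportional to $\sin^{d-2}\varphi$.
\end{lemma}

\begin{proof}
Under the target density, $\E\cos m\varphi=0$ for odd $m$. Let $c_k=\E\cos2k\varphi$. Integrating the derivative of $\sin^{d-1}\varphi\,\cos(2k+1)\varphi$ over $[0,\pi]$ gives
\[
c_0=1,\qquad \frac{c_{k+1}}{c_k}=\frac{2k+2-d}{2k+d}.
\]
These ratios lie in $(0,1)$ and increase with $k$. So the sequence $\sqrt{c_k}$ is log-convex, and hence convex. It tends to zero by the Riemann--Lebesgue lemma.

If $(a_k)_{k\ge0}$ is a nonnegative convex sequence tending to zero, then $(a_{|k|})$ is the Fourier sequence of a nonnegative integrable function on the circle \cite[Theorem I.4.1]{Katznelson}. Let $h$ be this function for $a_k=\sqrt{c_k}$, and let $\theta$ have density $h(2\theta)/2\pi$ on $[0,2\pi)$. Then $\E\cos m(\theta-\theta')=|\E e^{im\theta}|^2$ equals $c_k$ for $m=2k$ and vanishes for odd $m$. Cosine moments determine a law on $[0,\pi]$.
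\end{proof}

\begin{lemma}[Imitating a great circle]\label{lem:circle}
There is a distribution on $S^2$ that gives the equator a probability strictly between $0$ and $1$, and for which the angle between two independent points is uniform on $[0,\pi]$.
\end{lemma}

\begin{proof}
For small $\tau>0$, put $\epsilon=\sqrt{1-(1-\tau)^2}$ and
\[
\rho(\theta)=1-\tau+2\epsilon\sum_{k\ge1}\frac{\sin2k\theta}{\sqrt{4k^2-1}}.
\]
The series differs from the bounded sawtooth function $\sum_k\sin(2k\theta)/2k$ by an absolutely convergent series. Hence $\rho>0$ when $\tau$ is small. Take $\tau$ times the uniform distribution on $S^2$, and add the measure $\rho(\theta)\,d\theta/2\pi$ on the equator.

We compute $\E\cos m\varphi$ for $m\ge1$. With probability $\epsilon^2$, at least one of the two points comes from the uniform component, and then $\varphi$ has density $\frac12\sin\varphi$. This case contributes $-\epsilon^2/(4k^2-1)$ for $m=2k$, and $0$ for odd $m$. The remaining case contributes $|\int e^{im\theta}\rho(\theta)\,d\theta/2\pi|^2$, which is $\epsilon^2/(4k^2-1)$ for $m=2k$, and $0$ for odd $m$. The contributions cancel for every $m\geq1$, so $\varphi$ is uniform.
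\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
a) For integer $d$, take $g_d$. For $1<d<2$, use Lemma \ref{lem:frac}. Appending an independent standard gaussian coordinate raises both $d$ and the dimension by one, which covers the other values. These vectors are symmetric and have spectral measure $d\,\delta_1$. They cannot be gaussian unless $d$ is an integer.

b) Lemma \ref{lem:circle} gives $Y$ in $\R^3$ with $G_2(Y)\eqd G_2((g_2,0))$. It is not gaussian, because it gives a plane a probability strictly between $0$ and $1$. Let $\lambda$ be the repeated eigenvalue of $\Sigma$, and let $\mu<\lambda$ be another eigenvalue. With $g_3$ independent of $Y$, put
\[
\tilde Y=\sqrt{\lambda-\mu}\;Y+\sqrt\mu\;g_3 .
\]
By rotational invariance of $g_3$, the law of $G_2(\tilde Y)$ depends on $Y$ only through the law of $G_2(Y)$. It is therefore the same as for a gaussian with covariance $\operatorname{diag}(\lambda,\lambda,\mu)$. By Cram\'er's theorem, independent summands of a gaussian vector are gaussian, so $\tilde Y$ is not gaussian. Append independent gaussian coordinates for the remaining eigenvalues of $\Sigma$.
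\end{proof}

We turn to the positive result. Two copies are enough to give a weak form of Lemma \ref{lem:direction}, in which the direction is random and the projection $P_vX$ is replaced by its norm.

\begin{lemma}[A random gaussian direction]\label{lem:random}
Let $X$ be a $2$-invariant random vector in $\R^n$ that is not almost surely zero. There is a random unit vector $\omega$, independent of $X$, such that $\ip{X,\omega}\sim N(0,1/b_1)$ and $\ip{X,\omega}$ is independent of $\|P_\omega X\|$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

We will also use Hardy's uncertainty principle \cite{Hardy}: if a measurable $f\colon\R\to\mathbb C$ satisfies $|f(x)|\le Ce^{-bx^2/2}$ and $|\int e^{itx}f(x)\,dx|\le Ce^{-t^2/2b}$, then $f$ is almost everywhere a constant multiple of $e^{-bx^2/2}$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose first that $\E XX^T=I_n$. Letting $\alpha\downarrow0$ in \eqref{eq:tr2} gives $\beta\psi(\beta)=n-\psi(\beta)$, so $Z(\beta)=(1+\beta)^{-n/2}$. By \eqref{eq:laplace}, $G_2(X)\eqd G_2(g)$, and Theorem \ref{thm:TV} applies.

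Now suppose that the characteristic function $\phi$ of $X$ is nonnegative. Projections inherit this property. By \eqref{eq:peel} and induction on $n$, it is enough to find one gaussian direction when $X$ is not almost surely zero.

Take $\omega$ from Lemma \ref{lem:random}, and put $b=b_1$. Fix a Borel set $B\subset S^{n-1}$ and a vector $u\in\R^n$. Define a complex measure on $\R$ by
\[
\nu(A)=\E\Big[1_B(\omega)\,e^{i\ip{u,P_\omega X}-\|P_\omega X\|^2/2}\,1_A(\ip{X,\omega})\Big].
\]
It has a density bounded in modulus by that of $N(0,1/b)$. With $g$ independent of $\omega$, its Fourier transform is
\[
\hat\nu(t)=\E\big[1_B(\omega)\,\phi\big(t\omega+P_\omega(u+g)\big)\big].
\]
The density of $u+g$ is at most a constant $C_u$ times that of $\sqrt2\,g$. Since $\phi\ge0$,
\[
0\le\hat\nu(t)\le C_u\,\E\,\phi\big(t\omega+\sqrt2P_\omega g\big)=C_u\,\E\, e^{it\ip{X,\omega}-\|P_\omega X\|^2}\le C_ue^{-t^2/2b},
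\]
where the last step uses Lemma \ref{lem:random}. Hardy's theorem now gives $\hat\nu(t)=\hat\nu(0)e^{-t^2/2b}$.

As $B$ was arbitrary, the continuous function
\[
v\longmapsto\E\Big[e^{i\ip{u,P_vX}-\|P_vX\|^2/2}\big(e^{it\ip{X,v}}-e^{-t^2/2b}\big)\Big]
\]
vanishes on the support of $\omega$, for every $u$ and $t$. Fix $v$ in this support. Uniqueness of Fourier transforms in $u$ gives $\E[e^{it\ip{X,v}}\mid P_vX]=e^{-t^2/2b}$ for every $t$. Thus $v$ is a gaussian direction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
The vector $X-X'$ has characteristic function $|\phi|^2\geq0$, so the first claim follows from Theorem \ref{thm:two} and Cram\'er's theorem. By polarization, the Gram matrix of $X_1-X_2$ and $X_3-X_4$ is a function of the six distances. Its law decides whether $X$ is gaussian. If it is, the spectral measure gives the nonzero eigenvalues of the covariance.
\end{proof}

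\section{Proofs of the results for the first gaussian test}\label{sec:scalar}

We construct examples in the plane. Fix $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$ with $1\ge\lambda_1\ge\lambda_2>0$, and write $\gamma_U$ for the law $N(0,U)$. We shall perturb $\gamma_\Sigma$ by signed mixtures of narrower gaussians. The moment conditions then combine into one quadratic equation in a Banach algebra.

Let $\mathcal A$ consist of the real signed measures $a$ on $(0,1]$ with $\|a\|:=\int t^{-1}d|a|(t)<\infty$. Under multiplicative convolution it is a commutative Banach algebra with unit $\delta_1$. For each integer $r\ge0$, the moment $a_r:=\int t^r\,da(t)$ is a multiplicative linear functional, and $|a_r|\le\|a\|$.

For a $2\times2$ matrix $M$ with eigenvalues $m_1,m_2\in(0,1]$, let $R(M)\in\mathcal A$ be the law of $m_1\cos^2\theta+m_2\sin^2\theta$, where $\theta$ is a uniform angle. Let $\mathcal M$ be the $\mathcal A$-module of finite formal sums $\sum_ia^{(i)}\gamma_{U_i}$ with $0\prec U_i\preceq\Sigma$. Define an $\mathcal A$-linear map $L$ and a symmetric $\mathcal A$-bilinear map $B$, both with values in $\mathcal A$, by
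\[
L(\gamma_U)=R(U),\qquad B(\gamma_U,\gamma_V)=R(UV).
\]

We interpret $a\gamma_U$ as the signed measure $\int\gamma_{tU}\,da(t)$ on $\R^2$. Comparing gaussian densities gives
\begin{equation}\label{eq:dom}
|a\gamma_U|\le\|a\|\,(\det\Sigma/\det U)^{1/2}\,\gamma_\Sigma .
\end{equation}
For $\mu,\nu\in\mathcal M$ and $r\ge0$, we have
\begin{equation}\label{eq:LB}
\int\|x\|^{2r}d\mu=L(\mu)_r\,\E\|g_2\|^{2r},\qquad
\iint\ip{x,y}^{2r}d\mu\,d\nu=B(\mu,\nu)_r\,\E\ip{g_2,g_2'}^{2r}.
\end{equation}
By homogeneity, it is enough to check this for $\mu=\gamma_U$ and $\nu=\gamma_V$. The first identity follows from polar coordinates. For the second, put $x=U^{1/2}g_2$. Given $x$, the variable $\ip{x,y}$ is gaussian with variance $\ip{U^{1/2}VU^{1/2}g_2,g_2}$, and we use polar coordinates again.

\begin{lemma}[Correcting a perturbation]\label{lem:correct}
Let $p,w\in\mathcal M$ with $B(\gamma_\Sigma,w)=0$, and put $D=B(\gamma_\Sigma,p)$. For small $\epsilon>0$, there is $y\in\mathcal A$ with $\|y\|\le\epsilon$ and
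\begin{equation}\label{eq:fixed}
2y+B(\epsilon w+yp,\ \epsilon w+yp)=0 .
\end{equation}
The measure $\mu=\gamma_\Sigma+D(\epsilon w+yp)$ is then a probability measure, and $d\mu/d\gamma_\Sigma=1+O(\epsilon)$ uniformly. If $X\sim\mu$, then $\ip{X,X'}\eqd\ip{g_\Sigma,g_\Sigma'}$. Finally, $\mu$ is gaussian only if $\mu=\gamma_\Sigma$.
\end{lemma}

\begin{proof}
On the ball $\|y\|\le\epsilon$, the map $y\mapsto-\frac12B(\epsilon w+yp,\epsilon w+yp)$ has values of norm $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. For small $\epsilon$ it has a fixed point, which solves \eqref{eq:fixed}. The density bound follows from \eqref{eq:dom}, so $\mu$ is positive. By bilinearity,
\[
B(\mu,\mu)-B(\gamma_\Sigma,\gamma_\Sigma)=D^2\big[2y+B(\epsilon w+yp,\epsilon w+yp)\big]=0 .
\]
Taking $r=0$ in \eqref{eq:LB} shows that $\mu$ has mass one. The other values of $r$ show that $\ip{X,X'}$ and $\ip{g_\Sigma,g'_\Sigma}$ have the same even moments. Their odd moments vanish by symmetry, and the subexponential law of $\ip{g_\Sigma,g'_\Sigma}$ is determined by its moments. For the last claim, two gaussian densities whose ratio is bounded above and away from zero are equal.
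\end{proof}

Both applications use the perturbation
\[
w_0=\gamma_{U_+}-\gamma_{U_-},\qquad U_\pm=\frac12\Sigma\pm\frac{\lambda_2}4\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The reflection $x_2\mapsto-x_2$ exchanges $\gamma_{U_+}$ and $\gamma_{U_-}$, and it preserves $\gamma_\Sigma$. Hence $L(w_0)=0$ and $B(\gamma_\Sigma,w_0)=0$.

\begin{proof}[Proof of Theorem \ref{thm:range}]
If $\Sigma$ is scalar, then a) follows from Theorem \ref{thm:TV}. If $\Sigma$ has rank one, put $M=\E XX^T$. Then
\[
\tr M^2=\E\ip{X,X'}^2=\tr\Sigma^2=(\tr\Sigma)^2=(\tr M)^2 .
\]
So $M$ has rank one and $X$ lies on a line through the origin. Theorem \ref{thm:TV} applies on that line.

In every other case, either $\Sigma$ is a positive multiple of a projection of rank $d$ with $2\le d<n$, or it has two distinct positive eigenvalues. Theorem \ref{thm:fail} b) handles the first possibility. For the second, we may rescale and append independent gaussian coordinates. It thus suffices to treat the plane, with $1\geq\lambda_1>\lambda_2>0$.

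Apply Lemma \ref{lem:correct} with $w=w_0$ and
\[
p=R(\lambda_2I)\,\gamma_\Sigma-R(\Sigma)\,\gamma_{\lambda_2I}.
\]
Since $L(p)=L(w_0)=0$, we have $L(\mu)=L(\gamma_\Sigma)$. By \eqref{eq:LB}, $\|X\|^2$ has the same moments as $\|g_\Sigma\|^2$, and hence the same law. Using $R(M)_1=\frac12\tr M$, we find that the first moment of $D$ is
\[
D_1=\lambda_2\Big(\frac{\lambda_1^2+\lambda_2^2}2-\frac{(\lambda_1+\lambda_2)^2}4\Big)=\frac{\lambda_2(\lambda_1-\lambda_2)^2}4>0 .
\]
Therefore $\int x_1x_2\,d\mu=\epsilon D_1\lambda_2/2\ne0$. So $\mu\ne\gamma_\Sigma$, and $\mu$ is not gaussian.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dot}]
For $n=1$, the hypothesis gives $(\E|X|^r)^2=\E|XX'|^r<\infty$ and $(\E X^r)^2=(\E g^r)^2$ for every $r$. The even moments of $X$ are nonnegative and the odd moments of $g$ vanish, so all moments agree and $X\eqd g$.

For $n\ge2$, it again suffices to work in the plane. Apply Lemma \ref{lem:correct} with
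\[
\Sigma=I,\qquad p=\gamma_I,\qquad w=aw_0,\qquad a=\prod_{j=1}^m\big(\delta_{1/2}-2^{-j}\delta_1\big).
\]
Here $D=\delta_1$, so $\mu=\gamma_I+y\gamma_I+\epsilon aw_0$. We have $a_r=0$ for $1\le r\le m$, and $a_{m+1}\ne0$. Equation \eqref{eq:fixed} reads
\[
2y+y^2+\epsilon^2a^2B(w_0,w_0)=0.
\]
Since $|y_r|\le\epsilon<2$, it gives $y_r=0$ for $1\le r\le m$. Thus $\mu$ and $\gamma_I$ have the same moments up to order $2m+1$. On the other hand, the integral of $(x_1+x_2)^{2m+2}-(x_1-x_2)^{2m+2}$ against $\mu$ equals
\[
2\epsilon\,a_{m+1}(2m+1)!!\,\big((3/2)^{m+1}-(1/2)^{m+1}\big)\ne0 .
\]
So $\mu\ne\gamma_I$, and $\mu$ is not gaussian.
\end{proof}

\section{Discussion}

In every dimension $n\ge2$, whitening saves exactly one copy in the invariance test. The examples for two copies show two different failures. The Gram matrix can report a dimension that is not an integer. It can also report an integer dimension while the distribution spans a larger space. Theorem \ref{thm:main} rules out both for three copies.

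The hypothesis of that theorem needs to be checked for only one matrix $O$, the rotation by $\pi/4$ in the first two coordinates. Indeed, the matrices that preserve the law of $G_3(X)$ form a closed group containing the permutation matrices. If it contains this rotation, it contains rotations of order eight about three different axes. No proper closed subgroup of $SO(3)$ does so, and a transposition supplies the other component of $O(3)$.

\subsection{Conjectures and questions}

Our results concern exact distributions. We have not proved a robust version of the Gram test, and it would be useful to have one with constants independent of the dimension. Theorem \ref{thm:fail} b) leaves open whether the full law of $G_2$ determines $g_\Sigma$ up to rotation in $\R^n$ when all eigenvalues other than the smallest are simple. We also do not know whether the four points in Corollary \ref{cor:dist} can be reduced to three.

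\begin{thebibliography}{99}

\bibitem{BKSSM} {\sc Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and M\"uller, K.-R.} In search of non-Gaussian components of a high-dimensional distribution. {\em J. Mach. Learn. Res. 7} (2006), 247--282.

\bibitem{Bonnin} {\sc Bonnin, R.} Characterization of Gaussian tensor ensembles. arXiv:2505.02814.

\bibitem{BK} {\sc Boutin, M., and Kemper, G.} On reconstructing $n$-point configurations from the distribution of distances or areas. {\em Adv. in Appl. Math. 32} (2004), 709--735.

\bibitem{BKW} {\sc Boutin, M., King, K., and Walther, U.} The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834.

\bibitem{Bryc} {\sc Bryc, W.} {\em The Normal Distribution: Characterizations with Applications}. Springer, 1995.

\bibitem{CSG} {\sc Chwialkowski, K., Strathmann, H., and Gretton, A.} A kernel test of goodness of fit. In {\em Proc. ICML} (2016).

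\bibitem{MMD} {\sc Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A.} A kernel two-sample test. {\em J. Mach. Learn. Res. 13} (2012), 723--773.

\bibitem{Gromov} {\sc Gromov, M.} {\em Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{Hardy} {\sc Hardy, G. H.} A theorem concerning Fourier transforms. {\em J. London Math. Soc. 8} (1933), 227--231.

\bibitem{Kallenberg} {\sc Kallenberg, O.} {\em Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{Katznelson} {\sc Katznelson, Y.} {\em An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press, 2004.

\bibitem{LLJ} {\sc Liu, Q., Lee, J., and Jordan, M.} A kernelized Stein discrepancy for goodness-of-fit tests. In {\em Proc. ICML} (2016).

\bibitem{Loewner} {\sc L\"owner, K.} \"Uber monotone Matrixfunktionen. {\em Math. Z. 38} (1934), 177--216.

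\bibitem{MN} {\sc M\'emoli, F., and Needham, T.} Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646.

\bibitem{OR} {\sc Olkin, I., and Rubin, H.} A characterization of the Wishart distribution. {\em Ann. Math. Statist. 33} (1962), 1272--1280.

\bibitem{OV} {\sc Olshanski, G., and Vershik, A.} Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. {\em Amer. Math. Soc. Transl. Ser. 2, 175} (1996), 137--175.

\bibitem{SSV} {\sc Schilling, R., Song, R., and Vondra\v{c}ek, Z.} {\em Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, 2012.

\bibitem{Tan} {\sc Tan, Y. S.} Energy optimization for distributions on the sphere and improvement to the Welch bounds. arXiv:1612.06343.

\bibitem{TV} {\sc Tan, Y. S., and Vershynin, R.} Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. arXiv:1704.01041.

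\bibitem{Tougeron} {\sc Tougeron, J.-C.} {\em Id\'eaux de fonctions diff\'erentiables}. Springer, 1972.

\bibitem{ZZ} {\sc Zheng, Y., and Zhou, Q.} Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

\end{thebibliography}

\appendix

\section{Details for Section \ref{sec:three}}\label{app:three}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Since $-s\in J$, any polynomial in $\|X\|$ times $e^{s\|X\|^2/2}$ is integrable. The bound $\ip{x,y}\le(\|x\|^2+\|y\|^2)/2$ then shows that $Q$ is well defined, and that $Q-s\,\E e^{s\ip{X_1,X_2}}I$ is of trace class.

Fix a unit vector $v$, and let $\mathcal S_x=\partial_v-b\ip{x,v}$ be the Stein operator in the variable $x$. For $r\ge0$, put $T_r(x)=\mathcal S_x(x^{\otimes r})\in H^{\otimes r}$. From $\ip{x^{\otimes r},y^{\otimes r}}=\ip{x,y}^r$ we get
\[
\sum_{r\ge0}\frac{s^r}{r!}\ip{T_r(x),T_r(y)}=\mathcal S_x\mathcal S_y\,e^{s\ip{x,y}}=\big(s+\ip{sx-by,v}\ip{sy-bx,v}\big)e^{s\ip{x,y}} .
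\]
We have $\|T_r(x)\|\le r\|x\|^{r-1}+b\|x\|^{r+1}$, and therefore
\[
\sum_{r\ge0}\frac{s^r}{r!}\|T_r(x)\|^2\le C_{b,s}(1+\|x\|^2)e^{s\|x\|^2}.
\]
Cauchy--Schwarz and Fubini's theorem allow us to take expectations term by term. This gives
\[
\ip{Qv,v}=\sum_{r\ge0}\frac{s^r}{r!}\,\|\E\,T_r(X)\|^2\ge0 .
\]

If $Qv=0$, then $\E\,T_r(X)=0$ for every $r$. Pair this with $u^{\otimes r}/r!$ and sum over $r$. For the moment generating function $M(u)=\E e^{\ip{X,u}}$, which is finite everywhere, we obtain
\[
\ip{u,v}M(u)=b\,\partial_vM(u),\qquad u\in H.
\]
Solving along lines parallel to $v$ gives $M(u+tv)=M(u)e^{t^2/2b}$ for $u\perp v$. Thus $\ip{X,v}\sim N(0,1/b)$, and it is independent of $P_vX$.
\end{proof}

\section{Details for Section \ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma \ref{lem:random}]
Use the notation of Lemma \ref{lem:discrete}, with $b=b_1$ and $d=d_1$. Multiply the inequality $\tr\Phi_\alpha^2\le(\tr\Phi_\alpha)^2$ by $(b+\alpha)^2$ and let $\alpha\downarrow-b$. By \eqref{eq:spec}, this gives $d\le d^2$, so $d\ge1$.

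For $\delta>0$, let $X_\delta$ be independent of $X$, with the law of $X$ reweighted by $e^{-(\delta-b)\|x\|^2/2}/Z(\delta-b)$. Put $V_\delta=\sqrt\delta\,X_\delta$. Then $\E\|V_\delta\|^2=\delta\psi(\delta-b)\to d$ as $\delta\downarrow0$. Along a subsequence, $V_\delta$ therefore converges in law to a random vector $V$ in $\R^n$, which we take independent of $X$.

Let $\alpha,\beta>0$ and $t^2<\alpha\beta$. By \eqref{eq:laplace},
\[
\E\, e^{-(\alpha\|X\|^2+2t\ip{X,V_\delta}+\beta\|V_\delta\|^2)/2}=\frac{Z(\alpha_1)Z(\alpha_2)}{Z(\delta-b)},
\]
where $\alpha_1,\alpha_2$ are the eigenvalues of
\[
\begin{pmatrix}\alpha&t\sqrt\delta\\ t\sqrt\delta&-b+\delta(1+\beta)\end{pmatrix}.
\]
They satisfy
\[
\alpha_1=\alpha+O(\delta),\qquad \alpha_2=-b+\delta\Big(1+\beta-\frac{t^2}{\alpha+b}\Big)+O(\delta^2).
\]
By \eqref{eq:Z}, $\delta^{d/2}Z(\delta-b)$ has a finite positive limit as $\delta\downarrow0$. The integrand above is a bounded continuous function of $(X,V_\delta)$, so we may pass to the limit:
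\begin{equation}\label{eq:limit}
\E\, e^{-(\alpha\|X\|^2+2t\ip{X,V}+\beta\|V\|^2)/2}=Z(\alpha)\Big(1+\beta-\frac{t^2}{\alpha+b}\Big)^{-d/2}.
\end{equation}

Now take independent variables $\xi\sim N(0,1/b)$, $\rho\eqd(\chi_d^2)^{1/2}$ and $S$, where $S$ has the law in \eqref{eq:chi} with $d_1$ replaced by $d_1-1\geq0$. Integrating first in $\xi$ and then in $\rho$ and $S$ shows that the triple $(\xi^2+S,\ \xi\rho,\ \rho^2)$ also has the Laplace transform \eqref{eq:limit}. Both triples are the entries of positive semidefinite matrices, so uniqueness of Laplace transforms gives
\[
\big(\|X\|^2,\ \ip{X,V},\ \|V\|^2\big)\eqd\big(\xi^2+S,\ \xi\rho,\ \rho^2\big).
\]
In particular $V\ne0$ almost surely. With $\omega=V/\|V\|$, we conclude that $(\ip{X,\omega},\|P_\omega X\|^2)\eqd(\xi,S)$.
\end{proof}

\end{document}
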